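# A Short Proof of the Energy Overflow Bound for Wind Storage with Independent Uniform Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy storage (ES) absorbs wind output that a transmission line cannot carry, but a full store must spill. Qi, Liang and Shen (2015) size ES systems using the bound $5\alpha\Delta^2/(24S)$ on the steady-state expected overflow per interval. Here $S$ is the ES capacity, $\alpha$ is the charge efficiency, and $\Delta$ is the largest possible excess of output over line capacity. In their model, outputs are independent and identically uniformly distributed, and line capacity is at least the mean output. For the same model, we prove the stronger bound $\alpha\Delta^2/(6S)$ in a few lines, by dominating the net charge with a centered variable and squaring the energy balance. The proof needs neither their assumption that storage is large nor their assumption that the storage level has a decreasing density. No smaller universal constant can replace $1/6$. Within their cost model, their bounds on the optimal network cost follow.

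*Key words:* Energy Storage; Wind Energy; Overflow; Reflected Random Walk; Drift Method

## 1. Introduction

A planner who connects a remote wind farm to the grid can handle output peaks with a larger transmission line or with a larger ES system. To compare the two, the planner must know how much energy a given pair of capacities will waste. This is difficult to compute, because the storage level is a random walk confined between two barriers, and charging and discharging both incur losses.

Qi, Liang and Shen (2015), hereafter QLS, address this difficulty with a closed-form upper bound on expected overflow, their Proposition 3. It is the central result of their capacitated model. It yields their sizing formulas and the upper bound on network cost in their Proposition 4. Their proof replaces the stationary law of the storage level with a surrogate that has a flat interior density. It shows that the surrogate overstates overflow, computes the surrogate's two atoms, and estimates the resulting integrals. The comparison step assumes that storage is large and that the true density is decreasing.

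Our goal is to prove the bound without studying the distribution of the storage level. We keep the QLS setting: outputs over successive intervals are independent with a common uniform law, and the line can carry at least the mean output.

The paper makes three contributions. (1) We give a *short, self-contained proof of the overflow bound*, consisting of two pointwise inequalities and one expectation. (2) The proof gives a *stronger conclusion from fewer assumptions*. The constant falls from $5/24$ to the best possible value $1/6$, and both auxiliary assumptions disappear. Removing them matters, because under uniform output they hold together for at most two values of $S$ whenever overflow is possible. (3) We *recover the QLS network cost bounds* within their cost model, with an upper bound at least as tight.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the overflow bound and its consequences for planning, and Section 5 concludes. The e-companion at the end contains all proofs; the main one is in Subsection EC.1.1. Result and equation numbers attributed to QLS refer to their manuscript OPRE-2014-07-437.R2.

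## 2. Literature Review

The closest work is QLS, whose storage dynamics follow Kim and Powell (2011). We know of no other proof of their bound. In related models, Su and El Gamal (2011) obtain exact formulas for lossy storage with Laplace-distributed input. Kanoria et al. (2011) note that the cost of imbalance at an isolated store with zero-mean input decays like $1/S$.

Squaring a queueing recursion is a classical device due to Kingman (1962). Eryilmaz and Srikant (2012) develop it as the drift method, and Varma and Maguluri (2021) apply it to a finite buffer. Loss rates under two-sided reflection are studied by Pihlsgård (2005) for random walks and by Asmussen and Pihlsgård (2007) for Lévy processes; see Andersen et al. (2015) for a survey. The estimate "variance divided by twice the buffer size" at zero drift belongs to that literature, and we claim no novelty for it or for the squaring device.

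Applied directly to the net charge $x$, the device gives the bound $\mathbb E[x^2]/(2\alpha S)$. This does not imply the QLS bound, since it counts large discharges and does not vanish as $\Delta\to0$. What we add is a centered majorant of $x$ whose size is proportional to $\Delta$. Inserting it before squaring removes the need for an exact loss-rate formula, for any accounting at the empty barrier, and for a comparison between two storage processes.

## 3. Model Settings

A wind farm and an ES system share one outgoing line. Table 1 lists the notation, and $z^+=\max\{z,0\}$.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\alpha,\beta\in(0,1]$ | charge and discharge efficiency |
| $S$ | ES capacity |
| $C,\ \delta_b$ | line capacity and interval length in hours |
| $c=C\delta_b$ | energy the line can carry in one interval |
| $w_\tau$ | wind output in interval $\tau=1,2,\dots$ |
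| $\mu_b,\ \epsilon_b>0$ | mean and support length of $w_\tau$ |
| $\Delta=(\mu_b+\epsilon_b/2-c)^+$ | largest possible surplus |
| $s_\tau,\ o_\tau$ | storage level after, and overflow during, interval $\tau$ |

The outputs are i.i.d. uniform on $[\mu_b-\epsilon_b/2,\ \mu_b+\epsilon_b/2]$ and are independent of $s_0\in[0,S]$. Like QLS, we assume throughout that $c\ge\mu_b$. Equivalently, $2\Delta\le\epsilon_b$.

Surplus energy is stored, and stored energy is released whenever the line has room. The net charge, before the storage limits are imposed, is
$$x_\tau=\alpha(w_\tau-c)^+-\frac1\beta(c-w_\tau)^+ .$$
The level and the overflow are
$$s_\tau=\min\{S,\ (s_{\tau-1}+x_\tau)^+\},\qquad o_\tau=\frac1\alpha\,(s_{\tau-1}+x_\tau-S)^+. \tag{1}$$
The first formula is equation (14) of QLS. The factor $1/\alpha$ measures overflow before conversion, as in their equation (EC.59).

We write $\mathbb E[o]$ for the expected overflow when $s_0$ has the stationary law. That law exists and is unique by Doeblin's condition, because a sufficiently long run of outputs below $\mu_b-\epsilon_b/4$ empties the store from any level.

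## 4. Capacitated Storage

We first bound the overflow, and then apply the bound to one wind farm and to a network.

### 4.1. Upper Bound on Overflow

**Proposition 1.** *Assume i.i.d. uniform output, $c\ge\mu_b$ and $S>0$. Then*

*(i) in steady state,*
$$\mathbb E[o]\le\frac{\alpha\Delta^2}{6S}\le\frac{5\alpha\Delta^2}{24S};$$

*(ii) for any initial level and any $n\ge1$,*
$$\frac1n\sum_{\tau=1}^n\mathbb E[o_\tau]\le\frac{\alpha\Delta^2}{6S}+\frac{\mathbb E[s_0^2]}{2\alpha Sn}.$$

The intuition is that spilling occurs only at level $S$, where the function $s^2$ has slope $2S$. Each spilled unit therefore removes at least $2\alpha S$ from the squared level. The wind adds at most $\alpha^2\Delta^2/3$ per interval on average, and the ratio of these two quantities is the bound.

Part (i) contains Proposition 3 of QLS. Their Propositions 1 and 2 concern the surrogate law and are not needed. They also record the derivatives of the bound. For $\Delta>0$, the expression $\kappa\alpha\Delta^2/S$ has derivative $-\kappa\alpha\Delta^2/S^2$ in $S$ and $-2\kappa\alpha\delta_b\Delta/S$ in $C$. Taking $\kappa=5/24$ gives their formulas, except that their manuscript misprints $\Delta$ as $\Delta^2$ in the second.

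The next result shows that the constant cannot be improved.

**Proposition 2.** *Assume i.i.d. uniform output, $c=\mu_b$ and $S>0$. If $\alpha=\beta=1$, then*
$$\mathbb E[o]\ge\frac{\Delta^2}{6(S+\Delta)}.$$
*Moreover, for every $\kappa<1/6$ there are $S>0$ and $\alpha,\beta\in(0,1)$ such that $\mathbb E[o]>\kappa\alpha\Delta^2/S$.*

### 4.2. A Single Wind Farm

Let $p>0$ be the energy price, $r>0$ the annual cost per unit of ES capacity, and $\delta$ the length of an hour in years. The annual cost of ES capacity and overflow is $rS+p\,\mathbb E[o]/(\delta\delta_b)$.

Replace $\mathbb E[o]$ by $\kappa\alpha\Delta^2/S$ and minimize over $S$. The resulting size and cost are
$$S_\kappa=\Delta\sqrt{\frac{\kappa p\alpha}{r\delta\delta_b}},\qquad g_\kappa=2\Delta\sqrt{\frac{\kappa pr\alpha}{\delta\delta_b}}. \tag{2}$$
When $\Delta=0$ there is no overflow, even at $S=0$, and both quantities vanish.

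The choice $\kappa=5/24$ gives equations (16) and (17) of QLS. Proposition 1 permits $\kappa=1/6$. At a given line capacity, this multiplies both the prescribed ES size and its cost bound by $\sqrt{4/5}\approx0.894$.

### 4.3. Multiple Wind Farms

We use the QLS cost model, including its uniform approximation of pooled output and its rule for sizing lines that have no storage. A *layout* $L$ assigns farms to junction sites and selects a set $J(L)$ of junctions that receive ES systems. There are finitely many layouts.

Each $j\in J(L)$ behaves as in Section 3, with parameters determined by $L$, and has line capacity $C_j\ge\mu_{b,j}/\delta_b$. Let $v_j(C_j)$ be its line-capacity and friction cost, given by equation (3) of QLS. We use only that $v_j$ is continuous, tends to infinity with $C_j$, and does not depend on $S_j$. Let $K(L)$ collect the costs that do not depend on these capacities.

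The optimal network cost is
$$V^*=\inf_{L,\,(C_j,S_j)}\Big\{K(L)+\sum_{j\in J(L)}\Big[v_j(C_j)+rS_j+\frac{p\,\mathbb E[o_j]}{\delta\delta_b}\Big]\Big\}.$$
With $g_{\kappa,j}(C)$ given by (2) at junction $j$, define
$$V_\kappa(L)=K(L)+\sum_{j\in J(L)}\ \min_{C\ge\mu_{b,j}/\delta_b}\big[v_j(C)+g_{\kappa,j}(C)\big].$$

**Proposition 3.** *In this cost model, every layout $L$ satisfies*
$$\min_{L'}V_0(L')\ \le\ V^*\ \le\ V_{1/6}(L)\ \le\ V_{5/24}(L).$$

The left side is the uncapacitated planning problem, which QLS formulate as their conic program (13). Their heuristic reports $V_{5/24}(L)$ for the layout at which it stops. The outer bounds are therefore their Proposition 4.

## 5. Conclusion

For i.i.d. uniform output and a line that carries at least the mean, the QLS overflow bound follows from one squared energy balance. The argument holds for every positive ES capacity and gives the best universal constant. Uniformity plays a minor role, as the remark in Subsection EC.1.1 shows. Independence across intervals does matter, since it eliminates the cross term in the square, and we make no claim for autocorrelated wind.

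# E-Companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

Write $w_\tau=\mu_b+\epsilon_b/2-\epsilon_bu_\tau$, where $u_\tau$ is uniform on $[0,1]$ and independent of $s_{\tau-1}$. Since $\alpha\le1/\beta$ and $2\Delta\le\epsilon_b$,
$$x_\tau\le\alpha(w_\tau-c)\le\alpha\Delta(1-2u_\tau)=:y_\tau . \tag{EC.1}$$

By (1), $s_\tau+\alpha o_\tau=(s_{\tau-1}+x_\tau)^+$, and $o_\tau>0$ only if $s_\tau=S$. Hence
$$s_\tau^2+2\alpha S\,o_\tau\le(s_\tau+\alpha o_\tau)^2\le(s_{\tau-1}+y_\tau)^2. \tag{EC.2}$$

The variable $y_\tau$ is independent of $s_{\tau-1}$, with mean $0$ and variance $\alpha^2\Delta^2/3$. Taking expectations gives
$$2\alpha S\,\mathbb E[o_\tau]\le\frac{\alpha^2\Delta^2}{3}+\mathbb E[s_{\tau-1}^2]-\mathbb E[s_\tau^2]. \tag{EC.3}$$
In steady state the last two terms cancel, which proves (i). Summing over $\tau=1,\dots,n$ proves (ii). $\square$

**Remark.** Suppose instead that the outputs are i.i.d. with mean $\mu_b$, finite variance $\sigma^2$ and upper bound $M$, where $\mu_b\le c<M$. Put
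$$y_\tau=\alpha\,\frac{M-c}{M-\mu_b}\,(w_\tau-\mu_b).$$
Then $y_\tau-\alpha(w_\tau-c)=\alpha(c-\mu_b)(M-w_\tau)/(M-\mu_b)\ge0$. The same proof therefore bounds the long-run average expected overflow by $\alpha\sigma^2(M-c)^2/[2S(M-\mu_b)^2]$.

### EC.1.2. Proof of Proposition 2

Here $w_1-c$ is uniform on $[-\Delta,\Delta]$, so
$$d:=-\mathbb E[x_1]=\frac{(1/\beta-\alpha)\Delta}{4}\ge0,\qquad \mathbb E[x_1^2]=\frac{(\alpha^2+\beta^{-2})\Delta^2}{6}.$$

Let $s_0$ be stationary, and set $z=s_0+x_1$, $U=(z-S)^+=\alpha o_1$ and $D=(-z)^+$. Checking the cases $z<0$, $0\le z\le S$ and $z>S$ gives
$$z=s_1+U-D,\qquad z^2=s_1^2+2SU+U^2+D^2.$$
Taking expectations yields $\mathbb E[D]=\mathbb E[U]+d$ and
$$\mathbb E[x_1^2]-2d\,\mathbb E[s_0]=2S\,\mathbb E[U]+\mathbb E[U^2]+\mathbb E[D^2].$$
Since $s_0\le S$ and $0\le U,D\le\Delta/\beta$, it follows that
$$2\alpha(S+\Delta/\beta)\,\mathbb E[o]\ \ge\ \mathbb E[x_1^2]-d\,(2S+\Delta/\beta). \tag{EC.4}$$
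Setting $\alpha=\beta=1$ proves the first claim.

Given $\kappa<1/6$, choose $S$ with $S/[6(S+\Delta)]>\kappa$. The lower bound on $\mathbb E[o]$ supplied by (EC.4) is continuous in $(\alpha,\beta)$ and exceeds $\kappa\alpha\Delta^2/S$ at $(1,1)$. It therefore does so at nearby $\alpha,\beta<1$. $\square$

### EC.1.3. Proof of Proposition 3

Dropping the nonnegative ES capacity and overflow costs from the definition of $V^*$ gives the first inequality. For the second, fix $L$, take each $C_j$ to attain the minimum in $V_{1/6}(L)$, and let $S_j$ be the size $S_{1/6}$ from (2). By Proposition 1, or trivially when $\Delta_j=0$, these two costs total at most $g_{1/6,j}(C_j)$ at junction $j$. The third inequality holds because $g_\kappa$ is nondecreasing in $\kappa$. $\square$

## EC.2. A Closer Look at the Two Auxiliary Assumptions

Let $b=(\epsilon_b-\Delta)/\beta$, which for $\Delta>0$ is the largest possible discharge in one interval. The QLS proof requires that a full store cannot empty in one interval, which means $S\ge b$. It also requires a decreasing stationary density on $(0,S)$, a property that QLS motivate by the smoothness of real wind distributions. For uniform output with $\Delta>0$, the following result shows that both requirements can hold only if $S\in\{b,\ b+\alpha\Delta\}$. Their bound nevertheless remains true, by Proposition 1.

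**Proposition EC.1.** *Assume i.i.d. uniform output, $c\ge\mu_b$, $\Delta>0$, $S>b$ and $S\ne b+\alpha\Delta$. Then the stationary density of the storage level jumps upward at $S-b$.*

*Proof.* The net charge has a density $k$ equal to $\beta/\epsilon_b$ on $(-b,0)$, to $1/(\alpha\epsilon_b)$ on $(0,\alpha\Delta)$, and to zero elsewhere. Let $\pi$ be the stationary law, with masses $\pi_0$ and $\pi_S$ at the endpoints. A sufficiently long run of outputs above $c+\Delta/2$ fills the store, so $\pi_S>0$.

By stationarity, $\pi$ has on $(0,S)$ the density
$$f(s)=\pi_0\,k(s)+\pi_S\,k(s-S)+\int_{(0,S)}k(s-t)\,\pi(dt).$$
In particular, $\pi$ has no interior atoms. Since $k$ is a bounded step function, the integral is continuous in $s$ by dominated convergence. The first term is continuous on $(0,S)$ except at $\alpha\Delta\ne S-b$. The second term jumps upward by $\pi_S\beta/\epsilon_b>0$ at $S-b$, and hence so does $f$. $\square$
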